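# Inf-convolution of continuous markets and the limits of optimal risk transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who trade different assets may exchange risk through a contract. We determine when this makes up for their lack of access to each other's markets. Prices are continuous, information is common, portfolios are unconstrained, and a common equivalent local martingale measure exists. Let $\kappa^*$ be the largest ratio of gross to net variance needed, along the path, to assemble a portfolio from the separate markets. With bounded hedges, the largest increase in superhedging price due to segmentation, over claims valued in $[0,1]$, is exactly $\lim_{K\to\infty}\sup_{\mathbb Q}\mathbb Q(\kappa^*>K)$, where $\mathbb Q$ ranges over the martingale measures. It vanishes if and only if the agents do as well as in an integrated market whatever their convex risk measures. For exponential agents, under a finite entropy condition and with unbounded individual hedges allowed, an optimal contract exists for every bounded exposure if and only if $\kappa^*$ is finite. For two markets with correlation at most $r\in(0,1)$, we find the sharp exponential rate at which the loss decreases with the agents' credit lines. We also identify the redundant securities that best reduce the loss.

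**Key words:** inf-convolution, risk measure, optimal design, segmented markets, superhedging, Fatou property

**JEL Classification:** C61, D52, D81, G13, G22

**Mathematics Subject Classification (2020):** 91G70, 91G20, 60G44, 60H05

## 1 Introduction

An insurer and a bank who trade different assets can still help each other. Each hedges in her own market, and a contract passes on the results together with a share of the insured risk. Barrieu and El Karoui (2005) showed that designing this contract is an inf-convolution problem in which each market counts as one more agent. For exponential utilities, and for dilated risk measures in general, they derived the optimal contract from the quota sharing of Borch (1962). They assumed that the hedging problem of a representative agent has a solution which can be divided between the two markets. Their construction suggests that a contract is a perfect substitute for access to the counterparty's market.

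The present paper determines when this is so. We consider finitely many agents with common information, who trade continuous price processes without constraints. The set $\mathcal M$ of common equivalent local martingale measures is assumed to be non-empty. The answer depends on one random variable, $\kappa^*$. With two agents, $\kappa^*$ is infinite when the correlation between their markets, shared risks excluded, comes arbitrarily close to one along the path.

1. With bounded hedges, the largest cost of segmentation over claims valued in $[0,1]$ is exactly
$$\Delta=\lim_{K\to\infty}\ \sup_{\mathbb Q\in\mathcal M}\mathbb Q(\kappa^*>K).$$
It is approached on events that are almost free to insure in the integrated market (Theorem 3.2).
2. Contracts replace market access for all convex risk measures if and only if $\Delta=0$. This is also the exact condition for the inf-convolution of the market risk measures to have the Fatou property (Theorem 4.1).
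3. If some element of $\mathcal M$ has finite entropy, exponential agents have an optimal contract for every bounded exposure if and only if $\kappa^*<\infty$ a.s. Here only the sum of the hedges is required to be admissible (Theorem 2.4).
4. For two markets with correlation at most $r\in(0,1)$, a credit line $b$ leaves a loss of at most $e^{-(\beta(r)+o(1))b}$, with an explicit and optimal $\beta(r)$ (Theorem 4.3).
5. We compute the least cost attainable by listing $m$ redundant securities in a separate account, and the securities that attain it (Theorem 4.4).

These conditions fail in standard models, for instance when one agent trades a stock with stochastic volatility and the other a call on it (Subsection 5.2). In particular, the division of the global hedge, treated as immediate in Section 5.2 of Barrieu and El Karoui (2005), may be impossible. Their conditional theorems are not affected.

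The closest earlier work is Delbaen (2006). He raised the problem of hedging a bounded claim with bounded gains in separate components of a market, each driven by a Brownian motion, and recast it in terms of risk measures. We have not been able to compare proofs with that paper, and we claim no novelty for independent Brownian components, including Proposition 3.1 in that case. The difference between vector and componentwise stochastic integrals is classical (Chatelain and Stricker (1994), Shiryaev and Cherny (2002)), and Section 2 adapts this circle of ideas to risk transfer.

Without dynamic trading, optimal allocations for law-invariant risk measures were obtained by Jouini *et al.* (2008), Filipović and Svindland (2008) and Liebrich (2022). Arbitrage theory for segmented markets is developed by Biagini *et al.* (2023) in discrete time, and by Carassus (2022) and Frittelli (2025) in continuous time under Kreps-type conditions; see also Doldi *et al.* (2026). Such conditions take a weak closure of the attainable claims, and Theorem 3.2 measures what this closure conceals. Separately collateralized accounts are the central friction in Gromb and Vayanos (2002). The proof of Theorem 4.3 uses the method of special functions of Burkholder (1984, 1991), whose exponential inequality for transforms of bounded martingales corresponds to the limit $r=0$.

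Section 2 treats exponential agents. Section 3 computes the cost of segmentation, and Section 4 applies the result to the design problem. Examples are given in Section 5, and the last section contains some comments.

## 2 The exponential utility framework

### 2.1 A toy model

Let $W$ and $B$ be independent Brownian motions generating the filtration, and let $R=a+B$ with $a>0$. Agents 1 and 2 trade respectively
$$S^1=W,\qquad S^2=W+\int R\,dR .\tag{1}$$
Since $R_t\neq0$ for almost every $t$, an investor with both assets can replicate any bounded claim, and $\mathbb P$ is the only martingale measure.

Agent 1 has sold the digital option $\mathbf 1_{\{R_T<0\}}$. A risk-averse representative agent would replicate it. Writing $u(t,R_t)$ for its price, she would hold $u_x/R$ units of $S^2$ and the opposite amount of $S^1$. The net position is bounded. However, each leg has quadratic variation at least $\int_0^T u_x^2R^{-2}dt$. By the occupation times formula, this is infinite whenever $R$ hits zero before $T$. Neither agent can then carry her own leg.

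It will follow from Subsection 2.4 that no optimal contract exists. In Subsection 5.1 we show that superhedging the option with bounded gains in each market costs exactly twice its replication price.

### 2.2 Markets and hedging strategies

The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfies the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Agent $i\in\{1,\dots,n\}$ trades assets whose forward prices form a continuous vector semimartingale $S^i$. We write $S=(S^1,\dots,S^n)$, repeating shared assets. The filtration is arbitrary, so non-tradable risks may have jumps. Let $\mathcal M$ and $\mathcal M^i$ be the sets of equivalent local martingale measures for $S$ and $S^i$.

**Assumption:** Unless stated otherwise, $\mathcal M\neq\emptyset$.

A *gain process* is a vector stochastic integral $H\cdot S$, and a *gain process of agent $i$* is an integral $H\cdot S^i$. The terminal values of those that are uniformly bounded form vector spaces $\mathcal V$ and $\mathcal V^i$.

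Let $C$ be the trace of $\langle S\rangle$, and write $d\langle S\rangle=\sigma^2dC$ with $\sigma$ predictable, symmetric and non-negative. The *loading* of $G=H\cdot S$ is $z=\sigma H$, so that $d\langle G,G'\rangle=z\cdot z'\,dC$. Let $E^i_t$ be the span of the columns of $\sigma_t$ that correspond to $S^i$, and let $E_t=\sum_iE^i_t$. Since $S$ is a continuous local martingale under each element of $\mathcal M$, two facts hold.

- **(F1)** A predictable $z$ with values in $E^i$ (resp. $E$) and $\int_0^T|z|^2dC<\infty$ is the loading of a gain process of agent $i$ (resp. of a gain process).
- **(F2)** A gain process with zero loading vanishes.

Let $\Pi^i$ be the orthogonal projection onto $E^i$, and set
$$\Lambda=\Pi^1+\dots+\Pi^n .$$
This matrix has range $E$, and we denote its pseudo-inverse by $\Lambda^+$. Let $\lambda_1\le\lambda_2\le\dots$ be its positive eigenvalues, with $\lambda_j=\infty$ for $j>\dim E$. We fix a predictable unit eigenvector $e$ for $\lambda_1$, with $e=0$ if $E=\{0\}$. Define
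$$\kappa_t=\frac1{\lambda_{1,t}},\qquad \kappa^*=\operatorname*{ess\,sup}_{t\le T}\kappa_t ,$$
the essential supremum being taken pathwise with respect to $dC$. For $K>0$, let
$$\tau_K=\inf\Big\{t:\int_0^t\mathbf 1_{\{\kappa>K\}}dC>0\Big\}\wedge T .$$
Then $\{\kappa^*>K\}=\{\tau_K<T\}$, and $\kappa\le K$ holds $dC$-a.e. on $[0,\tau_K]$.

**Remark:** For two agents, let $r_t<1$ be the largest value of $y^1\cdot y^2$ over vectors $y^i\in E^i_t$ of norm at most one that are orthogonal to $E^1_t\cap E^2_t$. This is the largest instantaneous correlation between the markets once shared risks are removed. By the theory of principal angles, $\kappa_t=1/(1-r_t)$ when $E_t^1\ne E_t^2$, and $\kappa_t\le1/2$ otherwise.

### 2.3 Dividing a global hedge

A gain process *splits* if it is a sum $\sum_iG^i$ of gain processes of the agents. Such processes form a vector space.

**Lemma 2.1** *A gain process $G$ with loading $z$ splits if and only if $\int_0^Tz\cdot\Lambda^+z\,dC<\infty$ a.s. It then has a splitting such that*
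$$\sum_id\langle G^i\rangle=z\cdot\Lambda^+z\,dC\le\kappa\,d\langle G\rangle .$$

**Proof:** The vectors $z^i=\Pi^i\Lambda^+z\in E^i$ add up to $z$, and $\sum_i|z^i|^2=z\cdot\Lambda^+z\le\kappa|z|^2$. If other vectors $y^i\in E^i$ add up to $z$, then
$$\sum_iz^i\cdot(y^i-z^i)=\Lambda^+z\cdot\sum_i(y^i-z^i)=0 ,$$
so that $\sum_i|y^i|^2\ge\sum_i|z^i|^2$. We conclude by (F1) and (F2). $\square$

**Lemma 2.2** *Every $\xi\in\mathcal V$ is the a.s. limit of a uniformly bounded sequence in $\sum_i\mathcal V^i$.*

**Proof:** Let $\xi=G_T$ with $|G|\le a$. The processes $\mathbf 1_{\{\kappa\le k\}}\cdot G$ split, and they converge to $G$ uniformly in probability. Stop the $k$-th process and its components when its modulus reaches $a+1$. Stop them also when the modulus of a component reaches a level so high that this has probability at most $1/k$. A subsequence of the terminal values has the required properties. $\square$

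The next lemma builds a bet on the spread that is hardest to assemble.

**Lemma 2.3** *Let $\mathbb Q\in\mathcal M$, $K>0$, $p\in(0,1)$ and $\delta>0$. There is a process $V$ with values in $[0,1]$ such that $V-p$ is a gain process with loading $h\,e$, where $h\ge0$ vanishes on $\{\kappa\le K\}$, and*
$$\mathbb Q(0<V_T<1\mid\mathcal F_{\tau_K})\le\delta\quad\text{on }\{\tau_K<T\}.$$

**Proof:** Let $N$ be the gain process with loading $e\mathbf 1_{\{\kappa>K\}}$. It vanishes up to $\tau_K$. On $\{\tau_K<T\}$ we have $\langle N\rangle_T>0$, hence $\sup|N|>0$. On this event there is therefore a first integer $m$ with $\mathbb Q(\sup|N|<1/m\mid\mathcal F_{\tau_K})\le\delta$. Put $m=1$ elsewhere. As $m$ is $\mathcal F_{\tau_K}$-measurable, $mN$ is a gain process. Take for $V$ the process $p+mN$ stopped on reaching $0$ or $1$. $\square$

### 2.4 Optimal structure

Agent $i$ now uses the entropic risk measure $e_{\gamma_i}(Y)=\gamma_i\ln\mathbb E[\exp(-Y/\gamma_i)]$, and $\gamma=\sum_i\gamma_i$. We assume that some element of $\mathcal M$ has finite relative entropy $h(\,\cdot\,|\mathbb P)$. Let $\Theta$ be the vector space of gain processes that are martingales under every absolutely continuous local martingale measure of finite entropy.

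We use the following result of Delbaen *et al.* (2002) and Kabanov and Stricker (2002). For bounded $X$, the minimum of $e_\gamma(X+G_T)$ over $\Theta$ is attained at some $G^X$, and it equals $\inf_{\xi\in\mathcal V}e_\gamma(X+\xi)$. By strict convexity and the martingale property, $G^X$ is unique.

A *transaction* for the total exposure $X$ consists of finite random variables $F^i$ with $\sum_iF^i=X$, and gain processes $G^i$ of the agents with $\sum_iG^i\in\Theta$. It is *optimal* if it minimizes the total risk $\sum_ie_{\gamma_i}(F^i+G^i_T)$. Prices are constant transfers and do not affect this sum. The class is deliberately wide, and it contains the transactions considered by Barrieu and El Karoui.

**Theorem 2.4** *Assume that some element of $\mathcal M$ has finite entropy.*

*i) If $\kappa^*<\infty$ a.s., every bounded $X$ has an optimal transaction. It is given by a splitting $G^X=\sum_iG^i$ and*
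$$F^i=\frac{\gamma_i}{\gamma}\,(X+G^X_T)-G^i_T .\tag{2}$$

*ii) If $\mathbb P(\kappa^*=\infty)>0$, there is a bounded $\zeta$ such that, for every bounded $X$, the exposure $X+t\zeta$ has an optimal transaction for at most one real $t$.*

**Proof:**

*Step 1: an optimal transaction exists if and only if $G^X$ splits.* Hölder's inequality gives $\sum_ie_{\gamma_i}(Y^i)\ge e_\gamma(\sum_iY^i)$, with equality when the $Y^i$ are proportional to the $\gamma_i$. Every transaction therefore has total risk at least $e_\gamma(X+G^X_T)$. By Lemma 2.2 and dominated convergence, this bound is the infimum, even over bounded transactions. An optimal transaction must then satisfy $\sum_iG^i=G^X$. Conversely, any splitting of $G^X$ attains the bound through (2). Part *i)* now follows from Lemma 2.1.

*Step 2: a bounded gain process that does not split.* Fix $\mathbb Q\in\mathcal M$. Let $V^k$, $k\ge1$, be given by Lemma 2.3 with $p=1/2$, $K=16^k$ and $\delta=2^{-k}$. Denote its loading by $h^ke$, and set
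$$Z=\sum_k2^{-k}\big(V^k-\tfrac12\big).$$
The series converges uniformly and in $\mathcal H^2(\mathbb Q)$. Thus $Z$ is a bounded gain process with loading $z=he$, where $h=\sum_k2^{-k}h^k$. Since all the $h^k$ are non-negative,
$$\int_0^Tz\cdot\Lambda^+z\,dC=\int_0^T\kappa h^2dC\ge4^k\langle V^k\rangle_T\quad\text{for every }k.$$
Stop $V^k$ when its quadratic variation reaches $2^{-k}$ and apply Chebyshev's inequality. This gives $\mathbb Q(V^k_T\in\{0,1\},\ \langle V^k\rangle_T<2^{-k})\le4\cdot2^{-k}$, and so
$$\mathbb Q\big(\kappa^*=\infty,\ \langle V^k\rangle_T<2^{-k}\big)\le5\cdot2^{-k}.$$
By the Borel–Cantelli lemma, the integral above is a.s. infinite on $\{\kappa^*=\infty\}$. Hence $Z$ does not split.

*Step 3.* Let $\zeta=Z_T$. Since $Z\in\Theta$, we have $G^{X+t\zeta}=G^X-tZ$. If this process split for two values of $t$, then $Z$ would split. $\square$

**Remark:** The hedges in *i)* need not be bounded below separately, since the contract offsets their gains and losses. For the splitting of Lemma 2.1, they are martingales under $\mathbb Q\in\mathcal M$ as soon as $(\kappa^*\langle G^X\rangle_T)^{1/2}$ is $\mathbb Q$-integrable.

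## 3 Inf-convolution of market risk measures

### 3.1 Definitions

From now on hedges are bounded. For $Y\in L^\infty$, the integrated and segmented superhedging prices are
$$\pi(Y)=\inf\{x:\ x+\xi\ge Y\text{ for some }\xi\in\mathcal V\},$$
$$\pi^s(Y)=\inf\Big\{x:\ x+\sum_i\xi^i\ge Y\text{ for some }\xi^i\in\mathcal V^i\Big\}.$$
Both are monotone, subadditive and cash-additive, and $\pi\le\pi^s$. Let $\nu^i(X)=\inf\{x:\ x+X+\xi\ge0\text{ for some }\xi\in\mathcal V^i\}$ be the risk measure generated by the $i$-th market. Then
$$\nu^1\square\cdots\square\nu^n(X)=\pi^s(-X).$$

Requiring the gain processes to be only bounded below gives the same prices. Indeed, they may all be stopped when total wealth reaches $\|Y\|_\infty$.

We use the superhedging theorem (Delbaen and Schachermayer (1994), Kramkov (1996)). It states that $\pi(Y)=\sup_{\mathbb Q\in\mathcal M}\mathbb E_{\mathbb Q}[Y]$ and that the infimum is attained. Thus, for $0\le Y\le1$, there is a process $V$ with values in $[0,1]$ such that $V-\pi(Y)$ is a gain process and $V_T\ge Y$. We call $V$ a *superhedge* of $Y$.

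### 3.2 Hedging with separate accounts

Splitting a bounded hedge usually produces unbounded legs. The remedy is to let each agent invest a proportion of what remains of her credit line.

**Proposition 3.1** *Let $G$ be a bounded gain process stopped at $\tau_K$, and let $\theta>0$ satisfy $1+\theta G>0$. There exist $\xi^i\in\mathcal V^i$ such that*
$$\xi^i\ge-\frac K\theta,\qquad\sum_i\xi^i\ge\frac1\theta\ln(1+\theta G_T).$$
*In particular, $\pi^s(G_T)\le0$.*

**Proof:** Write $1+\theta G$ as the stochastic exponential $\mathcal E(L)$ of a gain process $L$ stopped at $\tau_K$. By Lemma 2.1, $L=\sum_iL^i$ with $\sum_i\langle L^i\rangle\le K\langle L\rangle$. The process
$$G^i=\frac K\theta\Big(\mathcal E\big(L^i/K\big)-1\Big)$$
is a gain process of agent $i$, and it is bounded below by $-K/\theta$. Since $x-1\ge\ln x$,
$$\sum_iG^i\ \ge\ \frac1\theta\sum_i\Big(L^i-\frac{\langle L^i\rangle}{2K}\Big)\ \ge\ \frac1\theta\Big(L-\frac{\langle L\rangle}2\Big)=\frac1\theta\ln(1+\theta G).$$
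Stop all the $G^i$ when their sum reaches $\|G\|_\infty$. They become bounded, and the inequality at $T$ is preserved. Finally, $\theta^{-1}\ln(1+\theta G_T)$ tends to $G_T$ uniformly as $\theta\to0$. $\square$

### 3.3 Main result

**Theorem 3.2** *Let $\Delta=\lim_{K\to\infty}\sup_{\mathbb Q\in\mathcal M}\mathbb Q(\kappa^*>K)$. Then*
$$\sup_{0\le Y\le1}\big(\pi^s(Y)-\pi(Y)\big)=\Delta .$$
*Moreover, for every $\varepsilon\in(0,1)$ there is an event $D$ with $\pi(\mathbf 1_D)\le\varepsilon$ and $\pi^s(\mathbf 1_D)\ge\Delta$.*

**Proof:**

*Step 1: upper bound.* Let $V'$ be a superhedge of $\mathbf 1_{\{\tau_K<T\}}$. It is a bounded martingale under each element of $\mathcal M$, and the claim is $\mathcal F_{\tau_K}$-measurable. Hence $V'_{\tau_K}\ge\mathbf 1_{\{\tau_K<T\}}$, and Proposition 3.1 gives
$$\pi^s(\mathbf 1_{\{\kappa^*>K\}})\le\sup_{\mathbb Q\in\mathcal M}\mathbb Q(\kappa^*>K).\tag{3}$$
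Now let $V$ be a superhedge of $Y$. Since $0\le V\le1$, we have $Y\le V_{\tau_K}+\mathbf 1_{\{\tau_K<T\}}$. Proposition 3.1 gives $\pi^s(V_{\tau_K})\le\pi(Y)$. Adding (3) and letting $K\to\infty$ yields $\pi^s(Y)\le\pi(Y)+\Delta$.

*Step 2: construction of $D$.* Fix $\mathbb Q\in\mathcal M$. For $k\ge1$, let $V^k$ be given by Lemma 2.3 with
$$p_k=\varepsilon2^{-k},\qquad K_k=(k/p_k)^2,\qquad\delta_k=p_k/k .$$
Set $D=\bigcup_k\{V^k_T=1\}$. Under every element of $\mathcal M$, $V^k$ is a non-negative martingale starting at $p_k$. Therefore $\pi(\mathbf 1_D)\le\sum_kp_k=\varepsilon$.

*Step 3: a segmented hedge of $D$ is almost fully funded when the correlation degenerates.* Suppose that $U=x+\sum_iG^i$ satisfies $U_T\ge\mathbf 1_D$, where $G^i$ is a gain process of agent $i$ with $|G^i|\le b$. Then $U$ is a non-negative bounded martingale under every element of $\mathcal M$.

Fix $k$ and write $\tau=\tau_{K_k}$. We work on $\{\tau<T\}$, where $V^k_\tau=p_k$. By the martingale property and Lemma 2.3,
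$$\mathbb E_{\mathbb Q}[U_TV^k_T\mid\mathcal F_\tau]\ge\mathbb Q(V^k_T=1\mid\mathcal F_\tau)\ge p_k-\delta_k .\tag{4}$$

On the other hand, $V^k$ is nearly orthogonal to each market. Indeed, $|\Pi^ie|^2\le e\cdot\Lambda e=1/\kappa$, so that $|y\cdot e|\le K_k^{-1/2}|y|$ for $y\in E^i$ on $\{\kappa>K_k\}$. The conditional expected quadratic variations of $G^i$ and $V^k$ after $\tau$ are at most $b^2$ and $1$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_{\mathbb Q}[U_TV^k_T\mid\mathcal F_\tau]=p_kU_\tau+\sum_i\mathbb E_{\mathbb Q}\Big[\int_\tau^Td\langle G^i,V^k\rangle\Bigm|\mathcal F_\tau\Big]\le p_kU_\tau+\frac{nb}{\sqrt{K_k}} .\tag{5}$$
Comparing (4) and (5), we obtain $U_\tau\ge1-(1+nb)/k$ a.s. on $\{\kappa^*>K_k\}$.

*Step 4: lower bound.* This last inequality does not involve $\mathbb Q$. For every $\mathbb Q'\in\mathcal M$ and $k>1+nb$,
$$x=\mathbb E_{\mathbb Q'}[U_\tau]\ge\Big(1-\frac{1+nb}k\Big)\,\mathbb Q'(\kappa^*>K_k).$$
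Taking the supremum over $\mathbb Q'$ and letting $k\to\infty$ gives $x\ge\Delta$. $\square$

**Remark:** *i)* If $\mathcal M=\{\mathbb Q\}$, then $\Delta=\mathbb Q(\kappa^*=\infty)$.

*ii)* In incomplete markets, $\kappa^*<\infty$ does not imply $\Delta=0$. Take two Brownian assets with correlation $\tanh B_t$, where $B$ is a non-traded Brownian motion independent of the two driving noises. Then $\kappa^*<\infty$. Giving $B$ a large drift preserves the martingale property of the assets, so $\Delta=1$.

### 3.4 Absence of arbitrage

In this subsection we do not assume $\mathcal M\ne\emptyset$. The definitions of $\kappa^*$ and $\pi^s$ are unchanged. The agents have *no joint free lunch with vanishing risk* if $\pi^s(Y)>0$ for every non-zero $Y\in L^\infty_+$.

**Corollary 3.3** *Suppose that $\kappa^*$ is bounded. The agents have no joint free lunch with vanishing risk if and only if $\mathcal M\ne\emptyset$.*

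**Proof:** If $\mathbb Q\in\mathcal M$, then $\pi^s\ge\mathbb E_{\mathbb Q}$. Conversely, assume that there is no joint free lunch. Each $S^i$ then satisfies the condition of no free lunch with vanishing risk. By Delbaen and Schachermayer (1994), $\mathcal M^i\ne\emptyset$, which gives (F1) for each agent.

A gain process $H\cdot S$ with zero loading has finite variation. Suppose it does not vanish. Multiplying $H$ by a predictable sign and by $\mathbf 1_{\{|H|\le k\}}$, we may assume that $H$ is bounded and that $H\cdot S$ is non-decreasing and non-zero. Its components are then defined. Stopping when the modulus of one of them reaches a high level gives a non-zero element of $L^\infty_+\cap\sum_i\mathcal V^i$, which is excluded. Thus (F2) holds.

The proofs of Lemma 2.1 and Proposition 3.1 use nothing more. As $\tau_K=T$ for large $K$, we get $\pi^s\le0$ on $\mathcal V$, and hence $\pi=\pi^s$. So $S$ has no free lunch with vanishing risk, and the theorem of Delbaen and Schachermayer applies to it. $\square$

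The condition on $\kappa^*$ cannot simply be dropped; see Subsection 5.3.

## 4 Optimal design problem

### 4.1 General convex risk measures

Let the agents have arbitrary convex risk measures $\rho_1,\dots,\rho_n$ on $L^\infty$. Their residual risk is
$$\mathcal R^s(X)=\inf\Big\{\sum_i\rho_i(F^i+\xi^i):\ F^i\in L^\infty,\ \sum_iF^i=X,\ \xi^i\in\mathcal V^i\Big\}.$$
Let $\mathcal R(X)\le\mathcal R^s(X)$ be the same infimum when every agent may choose $\xi^i\in\mathcal V$. A risk measure has the *Fatou property* if it is lower semicontinuous along bounded a.s. convergent sequences. For convex risk measures, this amounts to a dual representation by probability measures (Föllmer and Schied (2011)).

**Theorem 4.1** *The following are equivalent:*

*i) $\Delta=0$;*

*ii) $\pi^s(Y)=\sup_{\mathbb Q\in\mathcal M}\mathbb E_{\mathbb Q}[Y]$ for all $Y\in L^\infty$;*

*iii) $\nu^1\square\cdots\square\nu^n$ has the Fatou property;*

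*iv) $\mathcal R^s=\mathcal R$ for every choice of convex risk measures $\rho_1,\dots,\rho_n$.*

**Proof:** Theorem 3.2 shows that *i)* and *ii)* are equivalent, and *ii)* clearly implies *iii)*. Under *iii)*, Lemma 2.2 gives $\pi^s\le0$ on $\mathcal V$, whence *ii)*. Applying *iv)* to $\rho_i(X)=\operatorname{ess\,sup}(-X)$ also gives *ii)*.

Assume *ii)*. Take $(F^i,\xi^i)$ with $\xi^i\in\mathcal V$, and let $\varepsilon>0$. There are $\eta^i\in\mathcal V^i$ with $\sum_i\eta^i\ge\sum_i\xi^i-\varepsilon$. Define
$$\widetilde F^i=F^i+\xi^i-\eta^i\quad(i\ge2),\qquad\widetilde F^1=X-\sum_{i\ge2}\widetilde F^i .\tag{6}$$
With the hedges $\eta^i$, agents $2,\dots,n$ keep their final positions. That of agent 1 changes by $\sum_i\eta^i-\sum_i\xi^i\ge-\varepsilon$. This proves *iv)*. $\square$

Suppose that one agent's risk measure is continuous along bounded a.s. convergent sequences, as the entropic one is. Then (6) and Lemma 2.2 give $\mathcal R^s=\mathcal R$ whatever $\Delta$. For such agents, segmentation affects the existence and the size of the contract rather than the infimum. The constant $\Delta$ reappears as soon as contracts are capped.

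**Proposition 4.2** *In the setting of Subsection 2.4, let $X=-\mathbf 1_D$ with $D$ as in Theorem 3.2. The infimum of the total risk is at most $\varepsilon$ for all risk tolerances. For any fixed $b$, the infimum over transactions with bounded hedges and $|F^i|\le b$ has lower limit at least $\Delta$ as $\gamma\to0$.*

**Proof:** By Step 1 of Theorem 2.4, the first infimum equals $\inf_{\xi\in\mathcal V}e_\gamma(X+\xi)$, which is at most $\pi(\mathbf 1_D)$.

For the second, take capped transactions with $\gamma\to0$ whose total risks converge to the lower limit. Let $(F^i)$ be a weak* cluster point of their contracts, so that $\sum_iF^i=X$. For $\mathbb Q^i\in\mathcal M^i$ of finite entropy, we have $e_{\gamma_i}(Y)\ge\mathbb E_{\mathbb Q^i}[-Y]-\gamma_ih(\mathbb Q^i|\mathbb P)$. The limit is therefore at least $\sum_i\mathbb E_{\mathbb Q^i}[-F^i]$.

These measures are dense in $\mathcal M^i$ in total variation (Kabanov and Stricker (2001)). By the superhedging theorem in each market, the limit is at least $\sum_i\nu^i(F^i)\ge\pi^s(\mathbf 1_D)\ge\Delta$. $\square$

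### 4.2 Size of the contract

By (6), the contract has to carry the gains and losses of the separate accounts. We now ask how large these must be. Let $n=2$. Define $\pi^s_b$ as $\pi^s$, with the additional *credit line* $\xi^i\ge-b$, and let
$$\ell(b)=\sup_{0\le Y\le1}\big(\pi^s_b(Y)-\pi(Y)\big).$$

**Theorem 4.3** *Let $n=2$, $0<r<1$, $q=\sqrt{1-r^2}$ and*
$$\beta(r)=\frac4q\Big(1-\frac{r^2}q\ln\frac{1+q}r\Big).$$
*i) If $r_t\le r$ holds $dC\,d\mathbb P$-a.e., then $\limsup_{b\to\infty}b^{-1}\ln\ell(b)\le-\beta(r)$.*

*ii) If $S^1$ and $S^2$ are Brownian motions of the filtration with $d\langle S^1,S^2\rangle=r\,dt$, then $\lim_{b\to\infty}b^{-1}\ln\ell(b)=-\beta(r)$.*

The rate tends to $4$ as $r\to0$, and is equivalent to $\frac83\sqrt{1-r^2}$ as $r\to1$.

**Proof:** Put $K=1/(1-r)$. In both parts $\kappa^*\le K$.

*Step 1: a special function.* Let $\psi$ be the maximal solution of
$$\psi'=-\frac{(1+s)^2}{q^2},\qquad s=\sqrt{r^2+q^2\psi^2},\qquad\psi(0)=0 .$$
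It is odd and decreasing on an interval $(-I/2,I/2)$. The substitution $q\psi=r\sinh t$ gives
$$I=q\int_{-\infty}^\infty\frac{r\cosh t}{(1+r\cosh t)^2}\,dt=\frac{\beta(r)}2 .$$
The last equality follows by applying $-r\,d/dr$ to the identity $\int_{-\infty}^\infty(1+r\cosh t)^{-1}dt=\frac2q\ln\frac{1+q}r$.

Let $\Phi(v)=\exp\int_0^v\psi$. This function is even, decreases on $[0,I/2)$ and satisfies $0<\Phi\le1$. It tends to $0$ at $\pm I/2$, because $\int^\infty\psi(1+s)^{-2}d\psi$ diverges. Set
$$w=-(\psi'+\psi^2+1)=\frac{2(s+r^2)}{q^2}.$$
Then $w+2=2(1+s)/q^2$, and expanding the squares gives
$$(w-2\psi)(w+2\psi)=r^2(w+2)^2 .\tag{7}$$
In particular $w>2|\psi|$.

Let $A^1,A^2$ be gain processes of the two agents with loadings $z^1,z^2$. Suppose that $V=V_0+A^1+A^2$ takes values in $[0,1]$. For $0<\mu\le I$, put
$$M=\exp\big(\mu(A^1-A^2)\big)\,\Phi\big(\mu(V-\tfrac12)\big).$$
While $M>0$, Itô's formula shows that its drift under any element of $\mathcal M$ is
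$$-\frac{\mu^2M}2\Big[(w-2\psi)|z^1|^2+2(w+2)\,z^1\cdot z^2+(w+2\psi)|z^2|^2\Big]dC ,$$
with $\psi$ and $w$ evaluated at $\mu(V-\frac12)$. By (7), the bracket is non-negative when $|z^1\cdot z^2|\le r|z^1||z^2|$. It vanishes when
$$z^1\cdot z^2=-r|z^1||z^2|\quad\text{and}\quad\sqrt{w-2\psi}\,|z^1|=\sqrt{w+2\psi}\,|z^2| .\tag{8}$$

*Step 2: insuring a rare event.* We claim that, for every event $D$,
$$\pi^s_{2K}(\mathbf 1_D)\le4\pi(\mathbf 1_D).\tag{9}$$
We may assume $p=\pi(\mathbf 1_D)\le1/4$. Let $V$ be a superhedge of $\mathbf 1_D$, and apply Proposition 3.1 with $G=2(V-p)$ and $\theta=1/2$. This gives $\xi^i\ge-2K$ with $\xi^1+\xi^2\ge2\ln(1+V_T-p)$. The right-hand side is at least $2\ln(7/4)>1$ on $D$, and at least $-4p$ everywhere.

*Step 3: upper bound.* Let $V$ be a superhedge of $Y$. Decompose its loading as $z=z^1+z^2$, with $z^i\in E^i$ and $z^2$ orthogonal to $E^1\cap E^2$. Then $|z^1\cdot z^2|\le r|z^1||z^2|$ and $|z^1|^2+|z^2|^2\le K|z|^2$. So $V=\pi(Y)+A^1+A^2$, with $A^i$ as in Step 1.

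Fix $\mu<I$. Then $M$ is a positive supermartingale with $M_0\le1$. When $A^2=-b$, we have $A^1-A^2\ge2b-1$, and so $M\ge e^{\mu(2b-1)}\Phi(\mu/2)$. The same argument applies with the agents exchanged. Let $\tau$ be the first time at which $A^1$ or $A^2$ equals $-b$, capped at $T$. The maximal inequality gives
$$\sup_{\mathbb Q\in\mathcal M}\mathbb Q(\tau<T)\le c_\mu e^{-2\mu b},\qquad c_\mu=\frac{2e^\mu}{\Phi(\mu/2)} .$$
Up to $\tau$ both accounts lie in $[-b,b+1]$, and $Y\le V_\tau+\mathbf 1_{\{\tau<T\}}$. With (9), we obtain $\ell(b+2K)\le4c_\mu e^{-2\mu b}$. Letting $b\to\infty$ and then $\mu\uparrow I$ proves *i)*.

*Step 4: an extremal claim.* In the setting of *ii)*, the time change $t\mapsto\ln(T/(T-t))$ turns the processes $\int(T-t)^{-1/2}dS^i$ into Brownian motions $\widehat S^i$ on $[0,\infty)$ with correlation $r$. Take $\mu=I$, and solve
$$dA^1=\sqrt{\frac{w+2\psi}{2w}}\,d\widehat S^1,\qquad dA^2=-\sqrt{\frac{w-2\psi}{2w}}\,d\widehat S^2,\qquad V=\tfrac12+A^1+A^2 ,$$
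from $A^1_0=A^2_0=0$, stopping when $V$ reaches $0$ or $1$. The coefficients are bounded smooth functions of $V\in(0,1)$, so a strong solution exists. The variance rate of $V$ is at least $1-r$, so stopping occurs in finite time. In the original time scale, $A^i$ is thus a gain process of agent $i$.

Condition (8) holds. Hence $M$ is a continuous non-negative $\mathbb P$-local martingale with $M_0=1$ and $M_T=0$, and $\mathbb P(\sup M\ge c)=1/c$ for $c\ge1$. If $M\ge e^{I(2b+1)}$, then $A^1-A^2\ge2b+1$, and so $A^2\le-b$. Therefore
$$\mathbb P(\inf A^2\le-b)\ge e^{-I(2b+1)}.\tag{10}$$

*Step 5: lower bound.* Let $Y=V_T$, so that $\pi(Y)=1/2$. Suppose that $\frac12+\varepsilon+G^1_T+G^2_T\ge Y$, with $\varepsilon<1$ and bounded gain processes $G^i\ge-b$ of the agents. The process
$$N=\varepsilon+(G^1-A^1)+(G^2-A^2)$$
is a non-negative bounded martingale. The process $Z=G^2-A^2$ satisfies $\langle Z\rangle\le K\langle N\rangle$. Stopping at the time $\tau\le T$ when $N$ first reaches $1$, we get
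$$\mathbb P(\sup Z\ge1)\le\mathbb P(\sup N\ge1)+K\,\mathbb E[N_\tau^2]\le(1+K)\varepsilon .$$
But $\sup Z\ge1$ on $\{\inf A^2\le-b-1\}$. By (10), $\ell(b)\ge e^{-I(2b+3)}/(1+K)$, which proves *ii)*. $\square$

### 4.3 Design of new securities

A security whose price is a gain process is redundant in the integrated market: listing it changes neither $\mathcal M$ nor $\pi$. It may nevertheless reduce the cost of segmentation. Return to $n$ agents, and suppose that $m$ such securities are traded in one additional account. Let $\kappa^*_m$ be the essential supremum of $1/\lambda_{m+1}$ along the path.

**Theorem 4.4** *The least value of $\sup_{0\le Y\le1}(\pi^s(Y)-\pi(Y))$ over all choices of $m$ redundant securities is*
$$\lim_{K\to\infty}\ \sup_{\mathbb Q\in\mathcal M}\mathbb Q(\kappa^*_m>K).$$
*It is attained when their loadings are orthonormal eigenvectors of $\Lambda$ for $\lambda_1,\dots,\lambda_m$, with zero loading for the indices above $\dim E$.*

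**Proof:** The positive eigenvalues of $\Lambda$ depend only on the angles between the spaces $E^i$, so we may compute in $E$. The new account replaces $\Lambda$ by $\Lambda+\Pi^0$, where $\Pi^0$ is an orthogonal projection of rank at most $m$ with range in $E$.

If $\dim E>m$, the span of the first $m+1$ eigenvectors of $\Lambda$ contains a unit vector annihilated by $\Pi^0$. The new least eigenvalue on $E$ is therefore at most $\lambda_{m+1}$, and this is trivially so if $\dim E\le m$. For the proposed securities it is at least $\min(1,\lambda_{m+1})$. We conclude by Theorem 3.2, applied to the $n+1$ accounts. $\square$

The useful securities are thus the spreads of *least* variance relative to their legs. When the aim is instead to span new risks, the *largest* principal components are selected (Demange and Laroque (1995)).

## 5 Some examples

We consider two agents. Lower bounds will come from the following observation, which needs neither continuous prices nor $\mathcal M\neq\emptyset$.

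**Lemma 5.1** *If $\mathbb Q^i_k\in\mathcal M^i$ and $h(\mathbb Q^1_k|\mathbb Q^2_k)\to0$, then $\pi^s(Y)\ge\limsup_k\mathbb E_{\mathbb Q^1_k}[Y]$.*

**Proof:** If $x+\xi^1+\xi^2\ge Y$, then $x\ge\mathbb E_{\mathbb Q^1_k}[Y]-\mathbb E_{\mathbb Q^1_k}[\xi^2]$. Since $\mathbb E_{\mathbb Q^2_k}[\xi^2]=0$, the last term tends to zero by Pinsker's inequality. $\square$

For prices of the form (1), we choose the measures as follows. Under $\mathbb Q^1$, a bounded change in the drift of $B$ gives $R$ a drift $\phi(R)$, with $R\phi(R)$ bounded. Under $\mathbb Q^2$, in addition, $W$ has drift $-R\phi(R)$. Then $\mathbb Q^i\in\mathcal M^i$ and
$$h(\mathbb Q^1|\mathbb Q^2)=\tfrac12\,\mathbb E_{\mathbb Q^1}\int_0^TR_t^2\phi(R_t)^2dt .\tag{11}$$

### 5.1 Back to the toy model

Here $r_t=(1+R_t^2)^{-1/2}$ for almost every $t$, so $\kappa^*=\infty$ exactly when $R$ hits zero. By the reflection principle, $\Delta=2\mathbb P(R_T<0)$. We claim that
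$$\pi^s(\mathbf 1_{\{R_T<0\}})=2\,\mathbb P(R_T<0)=2\,\pi(\mathbf 1_{\{R_T<0\}}).$$
The upper bound follows from (3), since $\{R_T<0\}\subset\{\kappa^*=\infty\}$.

For the lower bound, take $\phi=-(c/\eta)\mathbf 1_{(-\eta,\eta)}$ with $c>0$. As $\eta\to0$, the law of $R$ under $\mathbb Q^1$ converges weakly to that of a skew Brownian motion (Le Gall (1984)). Its excursions from zero are negative with probability $1/(1+e^{-4c})$. This limit spends no time at zero, and $|R\phi(R)|\le c\mathbf 1_{\{|R|<\eta\}}$, so (11) tends to zero. Lemma 5.1 gives the lower bound $\Delta/(1+e^{-4c})$, and we let $c\to\infty$.

### 5.2 A stock and a call option

Options are the usual way of completing a stochastic volatility model (Romano and Touzi (1997)). Under some $\mathbb Q\in\mathcal M$, let $dS^1=vS^1dW$ with $S^1_0>0$ and with $v$ bounded and bounded away from zero. Let $S^2_t=\mathbb E_{\mathbb Q}[(S^1_T-k)^+\mid\mathcal F_t]$ be continuous. Suppose that the call is never locally redundant, that is, $E^1\cap E^2=\{0\}$ holds $dC\,d\mathbb P$-a.e.

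**Proposition 5.2** *In this setting, $\kappa^*=\infty$ a.s. on $\{S^1_T>k\}$. Hence $\Delta\ge\mathbb Q(S^1_T>k)$.*

**Proof:** The put price is $P=S^2-S^1+k$. As $E^1\cap E^2=\{0\}$, this is the only splitting of its gains, and Lemma 2.1 gives $d\langle S^1\rangle\le\kappa\,d\langle P\rangle$.

On $\{S^1_t>k+\eta\}$ we have $P_T\le(S^1_T-S^1_t)^2/\eta$. Since $v$ is bounded, on this event
$$\mathbb E_{\mathbb Q}[\langle P\rangle_T-\langle P\rangle_t\mid\mathcal F_t]\le\mathbb E_{\mathbb Q}[P_T^2\mid\mathcal F_t]\le c\,\eta^{-2}(S^1_t)^4(T-t)^2$$
for a constant $c$. So $(\langle P\rangle_T-\langle P\rangle_t)/(T-t)$ tends to zero in probability on $\{S^1_T>k\}$ as $t\uparrow T$. The same ratio for $S^1$ stays bounded away from zero, which forces $\kappa^*=\infty$ on that event. $\square$

If the call has a positive price, all the properties in Theorem 4.1 therefore fail. Under the finite entropy condition, Theorem 2.4 *ii)* applies as well.

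### 5.3 No joint free lunch, and no common martingale measure

In (1), replace $R$ by the three-dimensional Bessel process $R=1+B+\int dt/R$, as in Delbaen and Schachermayer (1995). Under a measure in $\mathcal M$, $R$ would be a Brownian motion and would hit zero with positive probability. Hence $\mathcal M=\emptyset$.

Take $\phi(x)=x^{-1}\mathbf 1_{\{x\le\eta\}}$ with $\eta<1$, so that $R\phi(R)=\mathbf 1_{\{R\le\eta\}}$. Itô's formula for the function $f$ with $f(0)=f'(0)=0$ and $f''=\mathbf 1_{[0,\eta]}$ gives
$$\mathbb E_{\mathbb Q^1}\int_0^T\mathbf 1_{\{R_t\le\eta\}}dt\le2\eta\,\mathbb E_{\mathbb Q^1}[R_T]\le2\eta\sqrt{1+3T}.$$
So (11) tends to zero with $\eta$. On $\{\min R>\eta\}$, the density of $\mathbb Q^1$ is $\mathcal E(-\int dB/R)_T=1/R_T$. Lemma 5.1 then gives $\pi^s(Y)\ge\mathbb E[Y/R_T]$ for every $Y\in L^\infty_+$. The agents have no joint free lunch with vanishing risk, although $\mathcal M=\emptyset$.

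### 5.4 Common jumps

Continuity is essential to Theorem 3.2. Let $N$ and $N'$ be independent random walks that jump by $+1$ and by $-1$ at unit rates. The prices $S^1=N+N'$ and $S^2=N-N'$ are uncorrelated martingales. Let $D$ be the event that $N$ reaches $m$ before reaching $-1$ and before $T$. Holding $N$ until then shows that $\pi(\mathbf 1_D)\le1/(m+1)$.

Under $\mathbb Q^1$, let $N$ jump up and down at rates $1+2c$ and $1$, and let $N'$ do so at rates $L-c$ and $L+c$. Under $\mathbb Q^2$, exchange the last two rates. Then $\mathbb Q^i\in\mathcal M^i$, and
$$h(\mathbb Q^1|\mathbb Q^2)=2cT\ln\frac{L+c}{L-c}\longrightarrow0\quad\text{as }L\to\infty .$$
The probability $\mathbb Q^1(D)$ does not depend on $L$ and tends to $1$ as $c\to\infty$. By Lemma 5.1, $\pi^s(\mathbf 1_D)=1$. Thus common jumps can make the cost of segmentation maximal even at zero correlation.

## 6 Comments

With continuous prices, the obstacle to risk transfer between segmented markets is near-collinearity. Identical assets cause no difficulty, and neither do assets whose correlation stays away from one. In between, a spread can only be assembled from two large offsetting positions, which no finite credit line supports. Three conditions reflect this:

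- If $\kappa^*$ is finite, the optimal structure of exponential agents exists, under the finite entropy condition.
- If $\kappa^*$ is tight uniformly over the martingale measures, bounded contracts replace market access for all convex risk measures.
- If $\kappa^*$ is bounded and there are two agents, a credit line of order $\ln(1/\varepsilon)$ brings the loss on unit claims below $\varepsilon$.

For a regulator, $\Delta$ measures the largest benefit of allowing hedges in different markets to be netted, per unit of claim. Theorem 4.4 shows that listing a few spreads can have the same effect, although they add nothing to the span of the integrated market.

The existence theorem has been proved only for exponential agents, and the sharp rate only for two agents. We have not treated portfolio constraints or differences in information. For discontinuous prices, Subsection 5.4 shows that a criterion must involve more than correlations, and finding it remains open.
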